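# A criterion for detecting unmeasured confounding from the causes of treatment and outcome

Claude

*Autonomous unpublished manuscript*

## Abstract

The disjunctive cause criterion controls confounding provided that some subset of the measured pretreatment covariates blocks all backdoor paths. We show that data can refute this premise using only two lists: the causes of treatment, and the causes of the outcome other than through treatment. In an acyclic causal model with correct lists and positivity, the test needs no instrument, no faithfulness assumption and no functional form. We then determine which violations are detectable. Call a set of listed causes a cluster if its members are linked by unmeasured common causes. If a cluster so linked to treatment contains both a cause of treatment only and a cause of the outcome only, a violation is detected for almost all parameter values, in linear Gaussian models and in categorical models whose unmeasured variables have enough levels. Otherwise no test has power above its level. Some violations can also be corrected. Suppose that the effect is constant, that errors are additive on the treatment side or the outcome side, and that a partial $R^2$ for treatment is below 8/9. Regressing treatment and outcome each on its own list then identifies the effect under a graphical condition strictly weaker than the existence of an adjustment set. In linear Gaussian models, neither that condition nor the constant can be improved if identification from the lists is required at every parameter value.

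**Keywords:** Causal diagrams; covariate selection; disjunctive cause criterion; falsification; unmeasured confounding

## 1. Introduction

Investigators seldom know the causal diagram behind an observational study, but they can often say which covariates affect the treatment and which affect the outcome. VanderWeele and Shpitser (2011) showed that this is enough for confounder selection. If any subset of the measured pretreatment covariates blocks all backdoor paths, then the union of the two lists does. The guarantee is conditional, and those authors left open what can be done when no subset suffices. Later accounts retain the premise as an assumption (Richardson, Robins and Wang, 2018; Guo, Lundborg and Zhao, 2022). An investigator would like to know whether it holds in the study at hand, and whether the effect can be recovered if it does not.

Existing checks either need other knowledge or answer a different question. Negative control tests assume that an association with the control reflects confounding of treatment and outcome (Rosenbaum, 1989; Lipsitch, Tchetgen Tchetgen and Cohen, 2010). Other tests require an instrument (de Luna and Johansson, 2014), several environments (Karlsson and Krijthe, 2023), or a candidate diagram (Su and Henckel, 2022). The rules of Entner, Hoyer and Spirtes (2013), Huber and Kueck (2022) and Hartwig, Tilling and Davey Smith (2024) can confirm an adjustment set under faithfulness, but their failure does not refute it. Closest in spirit is Theorem 6.4.4 of Pearl (2009), which refutes the absence of confounding by means of a possible cause that was left unadjusted. It does not apply once every measured cause has been included.

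In this paper we show that the two lists contain information that is lost when they are merged. Whenever each list has a member absent from the other, the existence of an adjustment set restricts the observed distribution. Our main result is a necessary and sufficient graphical condition for a violation to be detectable. We also show that, in additive models with a constant effect, separate use of the lists recovers the effect in diagrams where no adjustment set exists, and we find the exact limit of this correction. The investigator need not know the diagram to apply either procedure.

Section 2 gives notation. Section 3 presents the test and the criterion for detectability. Section 4 treats correction, Section 5 gives numerical illustrations, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2. Causal Diagrams and the Two Lists

Let $A$ be the treatment, $Y$ the outcome and $Y_a$ the potential outcome. Let $C$ be a finite set of measured covariates. No covariate is affected by $A$ or $Y$, and $Y$ does not affect $A$. The data arise from an acyclic system of structural equations with independent errors, which may involve unmeasured variables (Pearl, 2009). Variables take values in standard Borel spaces.

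We work with the latent projection $G$ of the diagram (Verma and Pearl, 1990; Richardson et al., 2023). It has an arrow $v\to w$ if there is a directed path from $v$ to $w$ with no measured intermediate variable. It has an edge $v\leftrightarrow w$ if some unmeasured variable has such paths to both. Substituting out the unmeasured variables gives equations

$$v=f_v\{\mathrm{pa}(v),\varepsilon_v\},\qquad v\in C\cup\{A,Y\},$$

whose errors have the following property.

**(I)** Two disjoint sets of variables with no bidirected edge between them have independent error vectors.

We call any such system a *model on $G$*. As usual, an edge permits dependence without requiring it, and a cause is an ancestor in the diagram.

For each covariate we assume it is known whether it is a cause of $A$, and whether it is a cause of $Y$ other than through $A$. This is the knowledge used in Example 1 of VanderWeele and Shpitser (2011). Let $B$ contain the covariates on both lists, $T$ those on the treatment list only, and $O$ those on the outcome list only. The disjunctive cause criterion selects $S=B\cup T\cup O$. A parent of a listed covariate is on the same list, so

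$$\mathrm{pa}(B)\subseteq B,\quad \mathrm{pa}(T\cup\{A\})\subseteq B\cup T,\quad \mathrm{pa}(O)\subseteq B\cup O,\quad \mathrm{pa}(Y)\subseteq B\cup O\cup\{A\}. \tag{1}$$

The lists say nothing about bidirected edges. In particular, a member of $T$ need not be an instrument.

We say that $G$ *admits adjustment* if some subset of $C$ blocks all backdoor paths from $A$ to $Y$. A distribution is *compatible with adjustment* if it is generated by a model on some diagram that has the given lists and admits adjustment. A *hidden path* is a path

$$A\leftrightarrow v_1\leftrightarrow\cdots\leftrightarrow v_k\leftrightarrow Y,\qquad k\ge 0,\quad v_1,\dots,v_k\in S.$$

The following restatement of the disjunctive cause theorem is essentially that of Richardson, Robins and Wang (2018).

**Lemma 1.** *$G$ admits adjustment if and only if it has no hidden path.*

By *positivity* we mean that the distribution of $(A,S)$ has the same null sets as the product of its two marginals. For categorical treatment this is the usual requirement $P(A=a\mid S)>0$.

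## 3. A Criterion for Detectability

We first define the result that adjustment predicts for a randomized trial. Draw $A^*$ from the marginal distribution of $A$, independently of $(S,A)$. Given $(S,A,A^*)=(s,a,a^*)$, draw $Y'$ from the distribution of $Y$ given $A=a^*$ and $S=s$. Put $Y^*=(A^*,Y')$. Under positivity, the observed distribution determines that of $(S,A,Y^*)$.

Number the members of $T$ as $T_1,\dots,T_p$ and those of $O$ as $O_1,\dots,O_q$. Set $T_{p+1}=A$ and $O_{q+1}=Y^*$, and form a table with $p+1$ rows and $q+1$ columns. Cell $(i,j)$ is *active* if the independence

$$T_i\perp O_j\mid B,\,T_{<i},\,O_{<j} \tag{2}$$

fails, where $T_{<i}=(T_1,\dots,T_{i-1})$ and $O_{<j}$ is defined likewise. A *chain* is a sequence of active cells that starts in the last row and ends in the last column, with consecutive cells sharing a row or a column.

A numbering is *causal* if, within $T$ and within $O$, causes precede their effects. At least one causal numbering exists, although it may be unknown.

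**Theorem 1.** *Suppose that $G$ admits adjustment and positivity holds. Then there is no chain under any causal numbering. Hence a distribution that satisfies positivity and has a chain under every numbering is not compatible with adjustment.*

If the time order within $T$ and within $O$ is known, only one table has to be examined. For a known diagram, the restrictions used here are among those studied by Tian and Pearl (2002) and Richardson et al. (2023). Theorem 1 shows that no diagram consistent with the lists and the premise escapes all of them.

**Example 1.** Let $T$ and $O$ be single variables. Cell $(2,2)$ is inactive by construction, so a chain exists exactly when the other three cells are active. If any subset of the covariates suffices, then at least one of the following holds:

$$A\perp O\mid B,T;\qquad T\perp O\mid B;\qquad Y\perp T\mid A,B,O. \tag{3}$$

No single one of these is required. In Figure 1 of VanderWeele and Shpitser (2011), a cause of treatment shares an unmeasured cause with the outcome, and yet adjustment succeeds. Similarly, any two of the edges $A\leftrightarrow O$, $O\leftrightarrow T$ and $T\leftrightarrow Y$ are harmless. The three together form a hidden path.

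The proof of Theorem 1 uses only (1) and the absence of a hidden path. It therefore also tests any proposed adjustment set that can be split as in (1), with the remaining covariates regarded as unmeasured.

We now ask which violations can be seen. A *cluster* is a connected component of the graph formed by $S$ and the bidirected edges between its members. A cluster is *mixed* if it meets both $T$ and $O$. It is *attached to treatment* if one of its members has a bidirected edge to $A$.

We use two parametric families to give meaning to "almost all".

- In the *linear Gaussian model* on $G$, the parameters are the coefficients on the arrows and a positive definite error covariance matrix, with zeros where $G$ has no bidirected edge.
- In a *categorical model*, the parameters are the conditional probability tables of any diagram whose latent projection is $G$. Every variable has finitely many levels. Measured variables have at least two, and unmeasured variables have at least $2^d$, where $d$ is the number of vertices plus bidirected edges of $G$. Two levels are enough if each bidirected edge has its own unmeasured variable and there are no others.

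**Theorem 2.** *Suppose that $G$ does not admit adjustment.*

*(a) If no mixed cluster is attached to treatment, then every distribution generated by a model on $G$ is compatible with adjustment.*

*(b) If some mixed cluster is attached to treatment, then for Lebesgue almost all parameters of a categorical model, or of the linear Gaussian model, positivity holds and there is a chain under every numbering. The distribution is then not compatible with adjustment.*

The conclusion of (b) excludes every explanation that has the same lists and an adjustment set, whatever its equations and unmeasured variables, and whether or not it is faithful. Part (a) shows that chains miss no diagram that another method could expose. A single unmeasured confounder, such as frailty, falls under (b) as soon as it also acts directly on a member of $T$ and a member of $O$.

For categorical data the theorem gives a test that is valid in finite samples. Suppose $(S,A,Y)$ has $M$ possible values. Let $\mathcal N$ be the set of its distributions for which some value of $(A,S)$ has probability zero or some numbering has no chain.

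**Corollary 1.** *Given $n$ independent observations, reject when the $L_1$ distance from the empirical distribution to $\mathcal N$ exceeds $[2\{M\log 2+\log(1/\alpha)\}/n]^{1/2}$. This test has level $\alpha$ for compatibility with adjustment. In case (b) of Theorem 2, its power tends to one for almost all categorical parameters. In case (a), every level $\alpha$ test has power at most $\alpha$.*

In linear models the search over numberings can be replaced by one number. Let $\gamma$ be the coefficients of $O$ in the linear regression of $A$ on $S$. Let $\delta$ be the coefficients of $T$ in the linear regression of $Y$ on $(A,S)$. Define

$$\kappa=\mathrm{cov}(\gamma^\top O,\ \delta^\top T\mid B).$$

**Proposition 1.** *(a) A nonsingular Gaussian distribution is compatible with adjustment if and only if some numbering has no chain. In that case $\kappa=0$.*

*(b) In case (b) of Theorem 2, $\kappa\ne0$ for almost all parameters of the linear Gaussian model.*

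## 4. Correction When No Subset Suffices

Call a hidden path *ordered* if, read from $A$ to $Y$, it has no member of $O$ before a member of $T$. The paths $A\leftrightarrow Y$ and $A\leftrightarrow T\leftrightarrow O\leftrightarrow Y$ are ordered, whereas $A\leftrightarrow O\leftrightarrow T\leftrightarrow Y$ is not. Adjustment requires that there be no hidden path. The next result requires only that there be no ordered one.

Let $A$ and $Y$ be real with finite variances, and suppose $E\,\mathrm{var}(A\mid B)>0$. Define

$$R=A-E(A\mid B,T),\qquad \rho^2=1-\frac{E\,\mathrm{var}(A\mid S)}{E\,\mathrm{var}(A\mid B)}.$$

An equation has an *additive error* if it has the form $v=g_v\{\mathrm{pa}(v)\}+\varepsilon_v$, where $g_v$ is arbitrary.

**Theorem 3.** *Suppose that $G$ has no ordered hidden path, that $Y_a=Y_0+\beta a$, and that $\rho^2<8/9$. Suppose also that at least one of the following holds:*

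*(i) the equations for $A$ and the members of $T$ have additive errors;*

*(ii) the equations for $Y$ and the members of $O$ have additive errors.*

*Then*

$$\beta=\frac{E[R\{Y-E(Y\mid B,O)\}]}{E[R\{A-E(A\mid B,O)\}]}, \tag{4}$$

*and the denominator is at least $(1-9\rho^2/8)\,E\,\mathrm{var}(A\mid B)$.*

Formula (4) uses the residual of treatment on its own causes as an instrument, with control for the causes of the outcome. Condition (ii) permits a binary treatment. In that case $\rho^2<8/9$ whenever the propensity score lies between 0.03 and 0.97. Under (i), the proof gives $R\perp Y_a\mid B,O$ even when the effect is not constant.

When the two lists coincide, (4) is the formula of Robinson (1988); see also Robins, Mark and Newey (1992). Residuals have long been used as instruments in linear systems whose structure is known (Hausman and Taylor, 1983; Chen, Pearl and Bareinboim, 2016). Related identification results for known linear diagrams are due to Brito and Pearl (2002) and Drton and Weihs (2016). Here one formula, built from the lists, serves every diagram without an ordered hidden path. That class cannot be enlarged.

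**Theorem 4.** *Fix the lists, the bidirected edges and the arrows among the covariates. Let $G$ also have arrows into $A$ from all of $B\cup T$, and into $Y$ from all of $B\cup O\cup\{A\}$.*

*(a) Suppose that $G$ has an ordered hidden path. For every $r>0$ there is a nonsingular Gaussian distribution with $\rho^2<r$ that is generated, for each real $\beta$, by a linear model on $G$ with effect $\beta$.*

*(b) There is a diagram of this form with no ordered hidden path for which the same happens at a distribution with $\rho^2=8/9$.*

Consider an investigator who knows all unmeasured confounding and all causal relations among the covariates, but cannot rule out that a listed cause acts directly. If that investigator can identify $\beta$ in all linear Gaussian models with $\rho^2$ below some positive bound, then (4) identifies it in all those with $\rho^2<8/9$, from the lists alone.

Theorem 4 concerns identification at every parameter value, as do Drton, Foygel and Sullivant (2011). It does not exclude methods that add a relevance or rank condition, such as instrumental variables or the proxy method of Miao, Geng and Tchetgen Tchetgen (2018).

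## 5. Numerical Illustrations

We report population values, calculated from the covariance matrices of three linear models. In each, $B$ is empty, the effect is 3, and the $U$'s and $e$'s are independent standard normal variables. Model I is

$$O=U_1+U_2+e_O,\quad T=U_2'+U_3+e_T,\quad A=T+U_1+e_A,\quad Y=3A+O+4U_3+e_Y.$$

Model II is the same with $U_2$ in place of $U_2'$. Model III has a single unmeasured confounder:

$$O=U+e_O,\quad T=U+e_T,\quad A=T+2U+e_A,\quad Y=3A+O+4U+e_Y.$$

| Model | Unadjusted | Adjusted for $T$ | Adjusted for $O$ | Adjusted for $T,O$ | Formula (4) | $\kappa$ |
|---|---|---|---|---|---|---|
| I | 4.00 | 3.50 | 3.86 | 3.00 | 3.00 | 0 |
| II | 4.20 | 3.50 | 4.09 | 3.31 | 3.00 | 0.46 |
| III | 4.36 | 4.67 | 3.92 | 4.14 | 4.33 | −0.38 |

In Model I the disjunctive cause criterion succeeds and $\kappa=0$. The first and third independences in (3) both fail, so using either covariate as a negative control would raise a false alarm. In Model II every adjustment set is biased, the violation is detected, and (4) removes the bias. In Model III there is an ordered hidden path, and the violation is detected but not corrected by (4).

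## 6. Concluding Remarks

The two lists divide causal diagrams into four classes:

1. There is no hidden path, and adjustment succeeds.
2. There are hidden paths but none is ordered. The interior of each lies in a mixed cluster attached to treatment, so the violation is detectable. It is also correctable under the assumptions of Theorem 3.
3. There is an ordered hidden path and a mixed cluster attached to treatment. The violation is detectable, but the lists cannot guarantee a correction.
4. There is a hidden path and no such cluster. The violation is invisible.

For study design, this gives a reason to measure causes of treatment alone and of the outcome alone, especially ones that a suspected unmeasured confounder would also affect.

Several limitations should be kept in mind. A rejection refutes the lists and the premise jointly, and we have not modeled sample selection or measurement error. What is refuted is the blocking of backdoor paths; ignorability could still hold by exact cancellation, and the test does not measure the bias. Passing the test does not establish the premise. The test of Corollary 1 is conservative, and with unknown time order it involves $p!\,q!$ tables. More efficient tests, and corrections for heterogeneous effects, remain to be developed.

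## Appendix

For a set $D$ of variables, $\varepsilon_D$ denotes the vector of their errors.

### Proof of Lemma 1

By Theorem 1 of VanderWeele and Shpitser (2011), some subset of $C$ blocks all backdoor paths if and only if $S$ does. Latent projection preserves separation, so this may be checked in $G$ with the arrow $A\to Y$ removed. A hidden path is open given $S$.

Conversely, $S\cup\{A,Y\}$ contains its own ancestors, so it contains every path from $A$ to $Y$ that is open given $S$. The interior vertices of such a path lie in $S$ and must be colliders. Since $A$ and $Y$ now have no children, all edges of the path are bidirected. ∎

We use the following standard fact several times.

**Lemma 2.** *Let $\xi$ and $\zeta$ be independent. Suppose each of $X_1,\dots,X_k$ is a function of its predecessors and one of $\xi,\zeta$. Then $\xi\perp\zeta\mid X_1,\dots,X_k$.*

*Proof.* Suppose $\xi\perp\zeta\mid X_{<r}$, and say $X_r$ is a function of $(X_{<r},\xi)$. Then $(\xi,X_r)\perp\zeta\mid X_{<r}$, and weak union gives $\xi\perp\zeta\mid X_{\le r}$. Induct on $r$. ∎

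### Proof of Theorem 1

Regard rows and columns as the vertices of a bipartite graph whose edges are the active cells. There is no chain exactly when the last row and last column are in different components. Equivalently, rows and columns can be colored so that the last row is red, the last column is blue, and (2) holds whenever row $i$ and column $j$ differ in color.

Within $S\cup\{A,Y\}$, color red the bidirected component of $A$, and color the rest blue. By Lemma 1, $Y$ is blue. Let $\xi$ collect the red errors. Let $\zeta$ collect the blue errors and an independent draw $A^*$. By (I), $\xi\perp\zeta$.

Lemma 2, applied to $S$ in causal order, gives $\varepsilon_Y\perp A\mid S$. Hence the distribution of $Y$ given $(A,S)=(a,s)$ is that of $f_Y(a,s,\varepsilon_Y)$ given $S=s$, for almost all $(a,s)$. By positivity this also holds almost everywhere for the product of the marginals. We may therefore take $Y^*=(A^*,f_Y(A^*,S,\varepsilon_Y))$, which by (1) is a function of $(B,O,\zeta)$.

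Fix a causal numbering and a cell $(i,j)$. By (1), Lemma 2 applies to the sequence $(B,T_{<i},O_{<j})$, so $\xi$ and $\zeta$ are independent given these variables. Each of $T_i$ and $O_j$ is a function of these variables and of $\xi$ or $\zeta$, according to its color. Thus (2) holds when the colors differ. ∎

### Proof of Theorem 2(a)

Let $K_1$ be the union of the clusters that are attached to treatment and meet $O$. Let $K_2$ be the union of the other attached clusters, and let $K_3$ be the rest of $S$. Then $O\subseteq K_1\cup K_3$, and by hypothesis $K_1\cap T=\emptyset$.

By (I), $\xi=\varepsilon_{K_1\cup K_2\cup\{A\}}$ and $\zeta=\varepsilon_{K_3}$ are independent. By Lemma 2 they remain so given $(\varepsilon_{K_1},B,T)$. Now $A$ is a function of $(B,T,\xi)$, and $O$ is a function of $(B,\varepsilon_{K_1},\zeta)$. Therefore

$$A\perp O\mid B,T,\varepsilon_{K_1}. \tag{5}$$

Build a new model with the independent unmeasured variables $U_1=\varepsilon_{K_1}$ and $U_2=\varepsilon_{S\setminus K_1}$, using fresh independent noise for each draw.

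1. Keep the equations for $S$.
2. Draw $A$ from its original distribution given $(B,T,U_1)$. By (5), $(S,A)$ has its original distribution.
3. Draw $Y$ from its original distribution given $(A,S)$. Since $T$ is a function of $(B,U_2)$, this equation needs only the parents $A,B,O,U_2$.
4. Draw $C\setminus S$ from its original distribution given $(S,A,Y)$. Write these covariates as functions of $U_1$, $U_2$ and the fresh noise, so that they have no measured parents and no children.

The observed distribution and the lists are unchanged. Within $S\cup\{A,Y\}$, no bidirected edge joins $K_1\cup\{A\}$ to its complement. There is thus no hidden path, and Lemma 1 applies. ∎

### Proof of Theorem 2(b), categorical case

We combine the algebraic argument of Meek (1995) with parity models like those of Shpitser and Pearl (2006).

*Reduction.* In the interior of the parameter space all probabilities are positive. There, a cell is inactive exactly when finitely many rational functions of the parameters vanish. A cell that is active at one interior point is therefore active almost everywhere.

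It is also enough to find a boundary point at which the cell is active, because dependence persists under small changes of a finite distribution. For a cell in the last column we require positivity at that point. The probabilities $P(s)P(a^*)P(y\mid a^*,s)$ are then continuous there, since each either has a positive limiting denominator or tends to zero.

There are finitely many numberings, so fix one. We find $i\le p$ and $j\le q$ such that each of the cells $(p+1,j)$, $(i,j)$ and $(i,q+1)$ is active at some parameter value. These three cells then form a chain almost everywhere.

We use two levels of each measured variable, coded $\pm1$, and an independent uniform sign for each bidirected edge. These models lie in the categorical family, because an unmeasured variable with $2^d$ levels can pass on every sign that reaches it.

*Construction.* Let $K$ be a mixed cluster attached to treatment. Let $W$ be the union of $K$ and the vertices of a hidden path, including $A$ and $Y$. The sets $K$, $K\cup\{A\}$ and $W$ are each connected by bidirected edges. Put $Z=W\cap T$.

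Every $t\in T$ has a child $c(t)\in T\cup\{A\}$. Indeed, it has a directed path to $A$, and by (1) it has no child in $B$. For $w\in T\cup\{A\}$, let $\pi_w$ be the product of the variables $t\in T\setminus K$ with $c(t)=w$, an empty product being 1.

In all three models, set $t=\pi_t$ for $t\in T\setminus Z$, and call the remaining measured variables *free*. Every member of $T$ is then a product of members of $Z$, by the same formula in each model. Since $\prod_{w\in T\cup\{A\}}\pi_w=\prod_{t\in T\setminus K}t$, cancelling the factors indexed by $T\setminus Z$ gives

$$\prod_{w\in Z\cup\{A\}}\pi_w=\prod_{t\in Z\setminus K}t. \tag{6}$$

Let $E$ be $K$ in Model 1, $K\cup\{A\}$ in Model 2, and $W$ in Model 3. Choose a bidirected spanning tree of $E$, and set each member of $E$ equal to the product of the signs on its incident tree edges. The resulting vector is uniform subject to having product 1. Free variables outside $E$ are independent uniform signs.

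In Model 3 only, multiply the right side of the equation for each $w\in Z\cup\{A\}$ by $\pi_w$. Since $\pi_w$ is a product of proper ancestors of $w$ in $Z$, this is a triangular bijection of $\{\pm1\}^W$. By (6), the constraint becomes $\prod_{v\in W\setminus(Z\setminus K)}v=1$.

Write $\chi_B,\chi_T,\chi_O$ for the products over $K\cap B$, $K\cap T$ and $K\cap O$. In the three models, the free variables are uniform subject to the respective constraints

$$\chi_B\chi_T\chi_O=1,\qquad \chi_B\chi_T\chi_OA=1,\qquad \chi'\chi_TAY=1,$$

where $\chi'$ is a product of members of $B\cup O$.

*Active cells.* Under such a distribution, one product of free variables is uniform given a collection of others, unless it is itself a product of some of them and possibly the constrained product. This follows from orthogonality of characters.

Let $j$ be the largest index with $O_j\in K$. Let $i$ be the least index for which $\chi_T$, as a function of $Z$, is a product of some of $T_1,\dots,T_i$. Both exist, with $i\ge1$, because $K$ is mixed. Then $T_i\chi_T$ is a product of members of $T_{<i}$, while $T_i$ is not.

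- In Model 1, $T_iO_j$ is determined by $(B,T_{<i},O_{<j})$. Given these variables $T_i$ is uniform, since any use of the constraint introduces $O_j$. So $(i,j)$ is active.
- In Model 2, $AO_j$ is determined by $(B,T,O_{<j})$. Given these variables $O_j$ is uniform, since any use of the constraint introduces $A$. So $(p+1,j)$ is active.
- In Model 3, $A$ and the free members of $S$ are independent uniform signs, so positivity holds. Here $Y^*=(A^*,\chi'\chi_TA^*)$. Given $(B,T_{<i},O)$, the variable $T_i$ is uniform and is determined by $Y^*$. So $(i,q+1)$ is active.

Theorem 1 now gives incompatibility with adjustment. ∎

### Proof of Proposition 1 and of Theorem 2(b), Gaussian case

Center all variables and use covariance as the inner product. A tilde denotes the residual on $B$.

(a) Compatibility implies a numbering with no chain, by Theorem 1. Conversely, take such a numbering and color it as in that proof.

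Let $\beta_S$ be the coefficient of $A$ in the regression of $Y$ on $(A,S)$, and put $Y^\circ=Y-\beta_SA$. Then $Y^\circ\perp A\mid S$, so we may take $Y^*=(A^*,\beta_SA^*+Y^\circ)$ with $A^*$ independent of everything else. Replacing $O_{q+1}$ by $Y^\circ$ therefore leaves the active cells unchanged.

Let $t_i$ be the residual of $T_i$ on $(B,T_{<i})$, and $o_j$ the residual of $O_j$ on $(B,O_{<j})$. The $t_i$ are mutually orthogonal, as are the $o_j$. We show by induction on $i+j$ that $\langle t_i,o_j\rangle=0$ when the colors differ.

Say $t_i$ is red and $o_j$ is blue. Let $\Pi$ project onto the span of $t_{<i}$ and $o_{<j}$. By induction this span is the orthogonal sum of its red and blue parts, $t_i$ is orthogonal to the blue part, and $o_j$ is orthogonal to the red part. So $\langle\Pi t_i,\Pi o_j\rangle=0$. Independence (2) gives $\langle t_i,o_j\rangle=\langle\Pi t_i,\Pi o_j\rangle$, which completes the induction.

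The red residuals, the blue residuals and $B$ are thus three independent vectors. Read the regressions that define the residuals as structural equations, with $Y=\beta_SA+Y^\circ$. Generate $C\setminus S$ as in step 4 of the proof of Theorem 2(a). The resulting model has the given lists and no hidden path, so the distribution is compatible with adjustment.

The vectors $t_1,\dots,t_p,o_1,\dots,o_q$ form a basis of the span of $(\tilde T,\tilde O)$. The projection of $t_{p+1}$ onto this span is a combination of red basis vectors. It also equals $\gamma^\top\tilde O$ plus a combination of $\tilde T$. Hence $\gamma^\top\tilde O$ is a combination of red $o_j$. The same argument for $o_{q+1}$ shows that $\delta^\top\tilde T$ is a combination of blue $t_i$. So $\kappa=0$.

(b) Since $\kappa$ is a rational function of the parameters, one nonzero value suffices. Let $\Omega$ be the error covariance matrix. By (1), each of $B$, $B\cup T$ and $B\cup O$ has the same span as its errors.

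Let $g$ be the coefficients of $\varepsilon_O$ in the regression of $\varepsilon_A$ on $\varepsilon_S$. Let $b$ and $h$ be the coefficients of $\varepsilon_A$ and $\varepsilon_T$ in the regression of $\varepsilon_Y$ on $(\varepsilon_A,\varepsilon_S)$. These depend only on $\Omega$.

Up to terms in $B$, we have $A=\lambda^\top\varepsilon_T+\varepsilon_A$, where $\lambda_t$ is the total effect of $t$ on $A$. Up to terms in $B$ and $O$, we have $Y=\beta A+\varepsilon_Y$. Substitution gives $\gamma^\top\tilde O=g^\top\tilde\varepsilon_O$ and $\delta^\top\tilde T=(h-b\lambda)^\top\tilde\varepsilon_T$. Thus

$$\kappa=(h-b\lambda)^\top\Omega_{TO\cdot B}\,g,$$

where $\Omega_{TO\cdot B}=\mathrm{cov}(\varepsilon_T,\varepsilon_O\mid\varepsilon_B)$. Using only the arrows $t\to c(t)$ chosen above, we can make $\lambda$ any vector with nonzero entries. It remains to find $\Omega$ with $b\ne0$ and $\Omega_{TO\cdot B}\,g\ne0$.

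Take $\Omega=I-\tau H$, where $H$ is the adjacency matrix of the bidirected edges and $\tau>0$ is small. For any set $D$, the matrix $\Omega_{DD}^{-1}=\sum_{k\ge0}\tau^kH_{DD}^k$ is nonnegative. Its entries are positive exactly for pairs connected within $D$. For distinct $v,w\notin D$,

$$\mathrm{cov}(\varepsilon_v,\varepsilon_w\mid\varepsilon_D)=-\tau H_{vw}-\tau^2H_{vD}\Omega_{DD}^{-1}H_{Dw}\le0,$$

with strict inequality if a bidirected path with interior in $D$ joins $v$ to $w$.

The hidden path gives $b<0$. The vector $g$ is the $O$ block of $-\tau\Omega_{SS}^{-1}H_{SA}$. It is therefore nonpositive, and negative on $K\cap O$ for an attached mixed cluster $K$. The matrix $\Omega_{TO\cdot B}$ is nonpositive. A shortest path in $K$ from $T$ to $O$ has its interior in $B$, so this matrix has a negative entry $(t,o)$ with $o\in K$. Entry $t$ of $\Omega_{TO\cdot B}\,g$ is then positive, which proves (b).

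Parts (a) and (b) together give the Gaussian case of Theorem 2(b). ∎

### Proof of Corollary 1

By Theorem 1, every distribution compatible with adjustment lies in $\mathcal N$. Hoeffding's inequality and a union bound over the $2^M$ events give $\Pr(\|\hat P-P\|_1>r)\le2^Me^{-nr^2/2}$. This proves the level.

The complement of $\mathcal N$ is open, because activity of a cell is an open condition where the distribution of $(A,S)$ is strictly positive. The power therefore tends to one outside $\mathcal N$, and Theorem 2(b) applies. In case (a), the distribution itself belongs to the null hypothesis. ∎

### Proof of Theorem 3

Let $D_A$ be the bidirected component of $A$ within $B\cup T\cup\{A\}$, and $D_Y$ that of $Y$ within $B\cup O\cup\{Y\}$. These sets are disjoint and no bidirected edge joins them. Otherwise there would be a bidirected walk from $A$ to $Y$ with no member of $O$ before a member of $T$, and removing its loops would leave an ordered hidden path.

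Assume (i). Then $(B,T)$ and $(B,\varepsilon_T)$ determine each other, so $R=\varepsilon_A-E(\varepsilon_A\mid B,\varepsilon_T)$. By (I) and Lemma 2,

$$\varepsilon_{D_A}\perp\varepsilon_{(B\cup T)\setminus D_A}\mid B,\varepsilon_{T\cap D_A}.$$

It follows that $E(\varepsilon_A\mid B,\varepsilon_T)=E(\varepsilon_A\mid B,\varepsilon_{T\cap D_A})$. Hence $R$ is a function of $(B,\varepsilon_{D_A})$.

Next put $\xi=\varepsilon_{D_Y}$, and let $\zeta$ collect the errors of $D_A$ and of $(B\cup O)\setminus D_Y$. By (I) and Lemma 2, $\xi\perp\zeta\mid B,O$. Since $Y_a$ is a function of $(B,O,\xi)$, we obtain $R\perp Y_a\mid B,O$. In particular,

$$E[\{A-E(A\mid B,T)\}\{Y_0-E(Y_0\mid B,O)\}]=0. \tag{7}$$

Under (ii), exchange $(A,T,D_A)$ with $(Y_0,O,D_Y)$ in this argument. Equation (7) is symmetric, so it holds again. Substituting $Y_0=Y-\beta A$ gives (4), provided the denominator is nonzero.

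To bound the denominator we use a classical inequality for two projections. Put $x=E(A\mid S)-E(A\mid B)$, $u=x-E(x\mid B,T)$ and $v=x-E(x\mid B,O)$. In $L_2$, the denominator equals $E\,\mathrm{var}(A\mid S)+\langle u,v\rangle$. Since $\langle u,x\rangle=\|u\|^2$ and $\langle v,x\rangle=\|v\|^2$,

$$0\le\|u+v-x/2\|^2=2\langle u,v\rangle+\|x\|^2/4.$$

Finally, $\|x\|^2=\rho^2E\,\mathrm{var}(A\mid B)$ and $E\,\mathrm{var}(A\mid S)=(1-\rho^2)E\,\mathrm{var}(A\mid B)$. The stated bound follows. ∎

### Proof of Theorem 4

(a) Take an ordered hidden path with interior $v_1,\dots,v_k$. Choose $0\le l\le k$ so that $v_1,\dots,v_l\in B\cup T$ and $v_{l+1},\dots,v_k\in B\cup O$. Set all coefficients among the covariates to zero. Let $Y$, the covariates off the path, and an auxiliary variable $e$ be standard normal, independent of each other and of the $v_s$.

If $k=0$, take $A=\varepsilon_A=e$ and $\varepsilon_Y=Y-\beta A$. This gives the same distribution for every $\beta$, with $\rho^2=0$.

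If $k\ge1$, let $(v_1,\dots,v_k)$ be Gaussian with tridiagonal covariance $\Gamma$, having ones on the diagonal and a small $\tau>0$ beside it. Put $J=\Gamma^{-1}$. The Neumann series gives $J_{ms}\sim(-\tau)^{|m-s|}$ as $\tau\to0$. Define $w_m=\sum_sJ_{ms}v_s$, so that $\mathrm{cov}(w_m,v_s)=1\{m=s\}$ and $\mathrm{cov}(w_1,w_k)=J_{1k}$.

Set $\mu=\tau^{1/2-l}$ and $\nu=-1/(\mu J_{1k})$, and define

$$A=e+\nu\sum_{s\le l}J_{ks}v_s+\mu\sum_{s>l}J_{1s}v_s.$$

The size of $\nu$ is of order $\tau^{1/2-(k-l)}$, so every coefficient of a $v_s$ here is at most a constant times $\tau^{1/2}$. The observed covariance matrix therefore tends to the identity, and $\rho^2\to0$.

For any real $\beta$, put

$$\varepsilon_A=e+\mu w_1,\qquad \eta=e+\nu w_k,\qquad \varepsilon_Y=Y-\beta\eta.$$

Then $A-\varepsilon_A$ is a combination of $v_1,\dots,v_l$, and $A-\eta$ is a combination of $v_{l+1},\dots,v_k$. Hence

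$$A=(A-\varepsilon_A)+\varepsilon_A,\qquad Y=\beta A-\beta(A-\eta)+\varepsilon_Y$$

are structural equations permitted by $G$.

Among the covariates, $\varepsilon_A$ is correlated only with $v_1$, and $\varepsilon_Y$ only with $v_k$. Also $\mathrm{cov}(\varepsilon_A,\varepsilon_Y)=-\beta(1+\mu\nu J_{1k})=0$. The error covariance is thus supported on the path. It is positive definite, because the errors are an invertible linear transformation of the observed variables. Its Cholesky factor along the path is bidiagonal, so it arises from one unmeasured variable per edge. The observed distribution does not depend on $\beta$.

(b) Take single covariates $T$ and $O$, with bidirected edges $A\leftrightarrow O\leftrightarrow T\leftrightarrow Y$. Let them be jointly Gaussian with unit variances and correlation $1/2$. Let $e\sim N(0,3/8)$ and $Y\sim N(0,1)$ be independent of them and of each other. Put $A=T+O+e$, so that $\rho^2=8/9$.

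Set $\varepsilon_A=A-3T/2$, $\eta=A-3O/2$ and $\varepsilon_Y=Y-\beta\eta$. Direct calculation gives

$$\mathrm{cov}(\varepsilon_A,T)=\mathrm{cov}(\eta,O)=\mathrm{cov}(\varepsilon_A,\eta)=0.$$

So $A=3T/2+\varepsilon_A$ and $Y=\beta A-3\beta O/2+\varepsilon_Y$ define a model on this diagram for every $\beta$, always with the same observed distribution. ∎
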